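\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}

\title{A Short Proof of the Necessary Conditions for Activation of a FitzHugh--Nagumo Neuron with Time-dependent Capacitance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Courdurier, Medina and Paduro proved that the FitzHugh--Nagumo model with time-dependent capacitance is well posed, and that a neuron starting near a stable rest state stays below a given threshold if the capacitance varies little or, for a resting potential less than $-1$, if it varies slowly. We give a short proof of their theorem, including its explicit bound on the rate of variation. The proof confines a single trajectory to: (a) a large disc, for existence; (b) a small disc, for small variations; (c) a moving ellipse, for slow variations. It uses no continuous dependence estimate. When the rest state is exponentially stable, the allowed variation is independent of the length of the time interval. The argument for (b) also proves their theorem on rapidly oscillating capacitances, for a unique rest state that is exponentially stable at the harmonic mean of the capacitance.
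\end{abstract}

\noindent{\bf Keywords:} FitzHugh--Nagumo equation, membrane capacitance, trapping regions.

\noindent{\bf AMS subject classifications 2020:} 37N25, 34D10, 92-10.

\section{Introduction}

A cell membrane stores electric charge, and its voltage is the ratio of that charge to its capacitance. Changing the capacitance therefore changes the voltage, and may make a neuron fire without any injected current. To decide when this can happen, Courdurier, Medina and Paduro \cite{CMP} studied the FitzHugh--Nagumo (FHN) system
\begin{equation}\label{model}
\left\{\begin{array}{rl}
(C(t)v)' &= v-v^3/3-w,\\
w' &= \varepsilon(v-\gamma w+\beta),\\
v(0)&=v_0,\quad w(0)=w_0.
\end{array}\right.
\end{equation}
The unknowns are the voltage $v$ and the recovery variable $w$. The capacitance $C$ and the constants $\varepsilon,\beta,\gamma>0$ are given. Their main theorem says that firing from rest requires changes of $C$ that are neither small nor slow. This paper gives a simpler proof of it.

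\subsection{Biological motivation}

One proposed explanation of ultrasound stimulation is that the wave deforms the lipid bilayer and so alters its capacitance \cite{PSK}. Since such changes can be very fast, the class of capacitances in \cite{CMP} allows jumps.

\begin{definition}[Admissible capacitances]
We call $C:[0,T]\to\R$ admissible if it is right-continuous, its discontinuities are isolated jumps, and $\alpha_1\le C\le\alpha_2$ for some constants $\alpha_1,\alpha_2>0$.
\end{definition}

\subsection{Main results}

A \emph{rest state} $(v_*,w_*)$ is a zero of the right-hand side of \eqref{model}. For a constant capacitance $C^*$, the linearization at a rest state in the variables $(C^*v,w)$ is
\begin{equation}\label{jacobian}
J=\begin{pmatrix}(1-v_*^2)/C^*&-1\\ \varepsilon/C^*&-\varepsilon\gamma\end{pmatrix}.
\end{equation}
The matrix $e^{tJ}$ decays exponentially exactly when $\operatorname{tr}J<0<\det J$, that is, when
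\begin{equation}\label{stable}
1-v_*^2<\min\{\varepsilon\gamma C^*,1/\gamma\}.
\end{equation}
Solutions are understood as in Definition \ref{def_solution}, and $|\cdot|$ is the Euclidean norm.

\begin{theorem}[Necessary conditions]\label{main}
Let $C:[0,T]\to\R$ be admissible.
\begin{enumerate}
\item[(a)] System \eqref{model} has exactly one generalized solution. It is piecewise continuous, and bounded in terms of $\varepsilon,\beta,\gamma,\alpha_1,\alpha_2,v_0,w_0$ alone.
\item[(b)] Let $(v_*,w_*)$ be a rest state and let $\Theta>v_*$.
\begin{enumerate}
\item[(i)] For each $C^*>0$ there is $\delta>0$, independent of the function $C$, such that $v<\Theta$ on $[0,T]$ whenever
\[
\sup_{[0,T]}|C-C^*|\le\delta,\qquad |(v_0,w_0)-(v_*,w_*)|\le\delta.
\]
If \eqref{stable} holds, $\delta$ can also be chosen independent of $T$.
\item[(ii)] Suppose that $C$ is continuously differentiable and $v_*<-1$. Set
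\[
r=\min\Big\{\frac{v_*^2-1}{2|v_*|},\,\Theta-v_*\Big\},\qquad
\lambda=\min\Big\{\frac{v_*^2-1}{2},\,\varepsilon\gamma\inf_{[0,T]}C\Big\}.
\]
Then $v<\Theta$ on $[0,T]$ whenever
\begin{equation}\label{slow}
\sup_{[0,T]}|C'|<\frac{\lambda r}{|v_*|+r},\qquad
(v_0-v_*)^2+\frac{(w_0-w_*)^2}{\varepsilon C(0)}<r^2.
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

This contains all of \cite[Theorem 1]{CMP}. Our $\delta$ is the tolerance written $\varepsilon(C^*)$ there, and the first inequality in \eqref{slow} is exactly their condition (2). We do not need the rest state to be unique. In case (i), stability serves only to make $\delta$ independent of $T$. The tolerance constructed in \cite[Proposition 13]{CMP} tends to zero as $T\to\infty$, even under \eqref{stable}.

The only earlier proof we know is the one in \cite{CMP}, which passes through seven intermediate statements. It constructs nested invariant rectangles (Lemma 7, Proposition 8, Corollary 9). It then uses the resulting bounds in a Gronwall comparison of two solutions, which is specialized to the charge and transferred to the voltage (Proposition 10, Corollary 12, Proposition 13). Finally, it derives a differential inequality for an energy and determines an interval of invariant levels (Proposition 14).

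The main saving here is that two solutions are never compared. If the state is within $\rho$ of rest and the capacitance is within $\rho^2$ of $C^*$, the nonlinearity and the varying capacitance together form a single Taylor remainder of order $\rho^2$. This is too small to move the state a distance $\rho$. In addition, one scalar product replaces the rectangles, and one sign check replaces the analysis of the energy levels.

The same reasoning applies to fast periodic variations.

\begin{theorem}[Rapid oscillations]\label{fast}
Let $C:[0,\infty)\to\R$ be $\tau$-periodic and admissible on $[0,\tau]$. Put $A_j=\frac1\tau\int_0^\tau C^{-j}\,dt$ and $C^*=1/A_1$. Suppose that the rest state is unique and satisfies \eqref{stable}. Then the system
\begin{equation}\label{pseudo}
v_1-\frac{A_3}{3A_1^3}v_1^3-w_1=0,\qquad v_1-\gamma w_1+\beta=0
\end{equation}
has exactly one real solution, and $v_1<0$. Put $X_1=(C^*v_1,w_1)$. There are $\hat\delta,M>0$, depending only on $\varepsilon,\beta,\gamma,A_1,A_3$, such that for $0<\delta<\hat\delta$ and $\tau\le\delta^2$,
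\[
|(C(0)v_0,w_0)-X_1|\le M\delta\quad\Longrightarrow\quad
\sup_{t\ge0}|(C(t)v(t),w(t))-X_1|\le\delta.
\]
If also $\delta<C^*|v_1|$, such a solution has $v(t)<0$ for all $t\ge0$.
\end{theorem}

Rescaling the period does not change $A_1$ or $A_3$. Up to an equivalent norm, Theorem \ref{fast} is therefore \cite[Theorem 5]{CMP}, with stability meaning \eqref{stable} as in the proof given there. The results of \cite{CMP} on generating action potentials and on $L^1$ continuity are separate statements, which we neither use nor reprove.

\subsection{Organization of the paper}

Section \ref{sec_main} contains the whole proof of Theorem \ref{main}. Theorem \ref{fast} is proved in Section \ref{sec_fast}. The appendix states the standard local existence theorem that we use.

\section{Well-posedness and confinement}\label{sec_main}

Following \cite{CMP}, we use the charge $u=Cv$, whose equation contains no derivative of $C$. For $c>0$ and $X=(u,w)$, let
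\[
F(c,X)=\Big(\frac uc-\frac{u^3}{3c^3}-w,\ \ \varepsilon\Big(\frac uc-\gamma w+\beta\Big)\Big).
\]

\begin{definition}[Generalized solution]\label{def_solution}
A bounded measurable pair $(v,w)$ is a generalized solution of \eqref{model} if $X=(Cv,w)$ satisfies
\begin{equation}\label{charge}
X(t)=(C(0)v_0,w_0)+\int_0^tF(C(s),X(s))\,ds,\qquad t\in[0,T].
\end{equation}
\end{definition}

\subsection{Global existence: Proof of Theorem \ref{main}(a)}

Large discs are familiar trapping regions for FHN systems. For other time-dependent versions of the model, see \cite[Theorem III.1]{LQK} and \cite[Fact 1]{PCS}.

Let $c\in[\alpha_1,\alpha_2]$ and $v=u/c$. Young's inequality gives
\begin{align*}
X\cdot F(c,X)&=c\Big(v^2-\frac{v^4}3\Big)+\big((\varepsilon-c)v+\varepsilon\beta\big)w-\varepsilon\gamma w^2\\
&\le K(1+v^2)-\frac{\alpha_1}3v^4-\frac{\varepsilon\gamma}2w^2,
\end{align*}
which is negative for $|X|>R$. Here $K$ and $R$ depend only on $\varepsilon,\beta,\gamma,\alpha_1,\alpha_2$. By Theorem \ref{picard}, equation \eqref{charge} has a unique maximal solution. Its norm decreases whenever it exceeds $R$, so $|X(t)|\le\max\{|X(0)|,R\}$, and the solution exists on $[0,T]$. Since $X$ is continuous, $(v,w)=(u/C,w)$ is continuous except for jumps at those of $C$, and $|v|\le|X|/\alpha_1$. \qed

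\subsection{Small variations: Proof of Theorem \ref{main} case (i)}

We use the classical argument for stability by linearization and under persistent perturbations; compare \cite[Chapter 13]{CL} and \cite[Chapter 9]{Khalil}. Given a square matrix $J$, choose $G$ with
\begin{equation}\label{gain}
\|e^{tJ}\|+\int_0^t\|e^{sJ}\|\,ds\le G,\qquad t\in[0,T].
\end{equation}
Then $G\ge1$. If $e^{tJ}$ decays exponentially, one $G$ serves for all $T$.

\begin{lemma}\label{exit}
Let $\rho>0$, and let $Y$ be Lipschitz on $[0,T]$ with $|Y(0)|\le\rho/(2G)$. Suppose that $|Y'(t)-JY(t)|\le\rho/(2G)$ for almost every $t$ such that $|Y|\le\rho$ on $[0,t]$. Then $|Y|<\rho$ on $[0,T]$.
\end{lemma}

\begin{proof}
At a first time $t$ with $|Y(t)|=\rho$, the identity
\[
Y(t)=e^{tJ}Y(0)+\int_0^te^{(t-s)J}\big(Y'(s)-JY(s)\big)\,ds
\]
and \eqref{gain} would give $|Y(t)|\le\rho/2$.
\end{proof}

Let $X_*=(C^*v_*,w_*)$. The map $F$ is smooth and vanishes at $(C^*,X_*)$, where its derivative in $X$ is the matrix $J$ of \eqref{jacobian}. Take $\delta=\rho^2$ and
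\[
N_\rho=\{(c,X):\ |c-C^*|\le\rho^2,\ |X-X_*|\le\rho\}.
\]
There are $K,\rho_0>0$, independent of $C$ and $T$, such that for $0<\rho\le\rho_0$:
\begin{itemize}
\item $c>0$ and $u/c<\Theta$ on $N_\rho$, because $u/c=v_*<\Theta$ at $(C^*,X_*)$;
\item $|F(c,X)-J(X-X_*)|\le K\rho^2$ on $N_\rho$, by Taylor's formula;
\item $|X(0)-X_*|\le K\rho^2$, because $(c,v,w)\mapsto(cv,w)$ is locally Lipschitz.
\end{itemize}
Fix $\rho=\min\{\rho_0,1/(2KG)\}$. By the last two items, Lemma \ref{exit} applies to $Y=X-X_*$. Thus $(C(t),X(t))\in N_\rho$ for all $t\in[0,T]$, and the first item gives $v(t)<\Theta$. The number $\delta$ depends on $T$ only through $G$, so under \eqref{stable} it can be chosen independent of $T$. \qed

\subsection{Slow variations: Proof of Theorem \ref{main} case (ii)}

Our ellipse is a level curve of the energy in \cite[Proposition 14]{CMP}. We multiply its equation by $C$ and examine only the first contact with it.

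Since $C$ is continuously differentiable, so are $x=v-v_*$ and $y=w-w_*$. With $g=v_*^2-1+v_*x+x^2/3$, they satisfy
\[
Cx'=-gx-y-C'(v_*+x),\qquad y'=\varepsilon(x-\gamma y).
\]
Let $H=C(x^2-r^2)+y^2/\varepsilon$. Then $H(0)<0$ by \eqref{slow}. At a zero of $H$ we have $|x|\le r$, so that
\[
g\ge v_*^2-1-|v_*|r\ge\lambda,\qquad \gamma y^2=\varepsilon\gamma C(r^2-x^2)\ge\lambda(r^2-x^2).
\]
At such a time, \eqref{slow} gives
\[
\frac{H'}2=-gx^2-\gamma y^2-C'\Big(v_*x+\frac{x^2+r^2}2\Big)\le-\lambda r^2+|C'|\,r\,(|v_*|+r)<0.
\]
But $H'\ge0$ at a first zero of $H$. Hence $H<0$ on $[0,T]$, and $v<v_*+r\le\Theta$. This completes the proof of Theorem \ref{main}. \qed

\section{Periodic capacitances: Proof of Theorem \ref{fast}}\label{sec_fast}

The proof in \cite{CMP} invokes the averaging theorem \cite[Theorem 10.4]{Khalil}. We instead sample the solution once per period, as in the stroboscopic method \cite{Minorsky}, and apply Lemma \ref{exit}. A related treatment of piecewise continuous coefficients in linear systems is \cite{FZ}. All constants below depend only on $\varepsilon,\beta,\gamma,A_1,A_3$.

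The mean of $F(C(t),X)$ over a period, for fixed $X$, is
\[
\bar F(X)=\big(A_1u-A_3u^3/3-w,\ \varepsilon(A_1u-\gamma w+\beta)\big),
\]
and \eqref{pseudo} says that $\bar F(X_1)=0$. Let $P(z)=z^3/3-(1-1/\gamma)z+\beta/\gamma$. Its only real root is $v_*$, so $P>0$ exactly on $(v_*,\infty)$. In particular $v_*<0$, and \eqref{stable} then gives $P'>0$ on $(-\infty,v_*]$. Jensen's inequality gives $k=(A_3/A_1^3)^{1/2}\ge1$. With $z=kv_1$, eliminating $w_1$ from \eqref{pseudo} leaves
\[
P(z)=(1-k)\beta/\gamma\le0.
\]
This has exactly one solution, and $z\le v_*<0$. The matrix $J=D\bar F(X_1)$ is \eqref{jacobian} with $z$ in place of $v_*$. Since $z^2\ge v_*^2$, condition \eqref{stable} holds for $z$ too. Hence one $G$ satisfies \eqref{gain} for all $T$.

On the ball $B=\{|X-X_1|\le1\}$, the size and the Lipschitz constant of $F(c,\cdot)$ are at most $K(1+c^{-1}+c^{-3})$. For $c=C(t)$ this bound has mean $L=K(1+A_1+A_3)$. Let $\delta<\min\{1,1/(2L)\}$ and $\tau\le\delta^2$. Let $Y$ be the function that is affine on each interval $I_n=[n\tau,(n+1)\tau]$ and equals $X-X_1$ at its endpoints.

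Suppose that $|Y(n\tau)|\le\delta/2$. During $I_n$, and for as long as it stays in $B$, the trajectory travels a length at most $L\tau<\delta/2$. It therefore cannot reach the boundary of $B$, and
\begin{equation}\label{period}
|X(s)-X_1|<\delta,\qquad |X(s)-X_1-Y(t)|\le L\tau\qquad(s,t\in I_n).
\end{equation}
The second bound holds because $X_1+Y(t)$ lies on a chord of the trajectory. In the interior of $I_n$ we have $Y'=\frac1\tau\int_{I_n}F(C(s),X(s))\,ds$, so
\[
|Y'(t)-\bar F(X_1+Y(t))|\le\frac1\tau\int_{I_n}\big|F(C(s),X(s))-F(C(s),X_1+Y(t))\big|\,ds\le L^2\tau.
\]
Since $|Y|<\delta$ on $I_n$ and $\tau\le\delta^2$, Taylor's formula yields $|Y'-JY|\le K_1\delta^2$ there.

Take $M=1/(4G)$ and $\hat\delta=\min\{1,1/(2L),M/K_1\}$. Lemma \ref{exit} with $\rho=\delta/2$ gives $|Y|<\delta/2$ on every interval $[0,T]$. So \eqref{period} holds for all $n$, which is the required estimate. Finally, if $\delta<C^*|v_1|$, then $Cv<C^*v_1+\delta<0$. \qed

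\section{Conclusions}

Each part of the necessary conditions of \cite{CMP} follows from confining one trajectory to a disc or an ellipse. For small variations, a Taylor expansion in the charge and the capacitance takes the place of continuous dependence. At an exponentially stable rest state, it gives a single tolerance for stimuli of any duration.

\appendix
\section{The local existence theorem}

This is the Picard--Lindel\"of theorem with measurable time dependence; see \cite[Chapter I, Theorems 5.1--5.3]{Hale}.

\begin{theorem}\label{picard}
Let $f:[0,T]\times\R^n\to\R^n$ be measurable in $t$. Suppose that on each bounded subset of $\R^n$ it is bounded and Lipschitz in $X$, uniformly in $t$. Then for every $X_0\in\R^n$ the equation $X(t)=X_0+\int_0^tf(s,X(s))\,ds$ has a unique maximal continuous solution. This solution is locally Lipschitz, satisfies $X'=f(t,X)$ almost everywhere, and is defined on all of $[0,T]$ if it is bounded.
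\end{theorem}

\end{document}
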